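# Greedy Regression Trees Grown on Noise Have Superpolylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the depth of the tree that CART, or equivalently binary segmentation, grows on $n$ observations with one covariate. The commonly quoted running time $O(n\log n)$ presumes that this depth is logarithmic on typical data. We show that the presumption fails for independent Gaussian responses. With probability arbitrarily close to one, a node at depth $\exp(c\sqrt{\log n})$ still holds almost all of the observations. The lower bound applies to the fully grown tree and to every constant threshold on the impurity decrease. For every sufficiently large constant threshold, we prove a matching upper bound, so the expected running time is $n\exp(\Theta(\sqrt{\log n}))$. As a consequence, trees of polylogarithmic depth can entirely miss a step function with four pieces, and cost-complexity pruning can lose more than any polylogarithmic factor against the best partition.

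## 1 Introduction

### 1.1 Motivations

CART (Breiman et al., 1984) splits a sample where the residual sum of squares decreases the most, and then repeats the operation on both parts. With one covariate, this is the binary segmentation algorithm of changepoint analysis (Scott and Knott, 1974; Vostrikova, 1981). The depth of the resulting tree matters for both computation and estimation.

**Example 1** (Running time) The standard implementation scans every cell once, so its running time is $n$ times the average depth of an observation. This time is usually described as typically of order $n\log n$, and quadratic in the worst case (Hastie et al., 2009, Section 9.7; Fryzlewicz, 2014). Random forests and pruning procedures grow the tree far into regions where the regression function is flat. The behavior on noise is therefore the basic case for an average-case analysis.

**Example 2** (Depth limits and pruning) A localized feature may be invisible from the root and become visible only when its cell has shrunk. Until then, the splits are chosen by the noise. Each of them uses one level of the depth budget and pays one unit of the pruning penalty. The number of such splits determines whether the feature is recovered.

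Both examples lead to the same question: *is the depth of a greedy tree grown on noise logarithmic, or at least polylogarithmic, in the sample size?* To our knowledge, this question has been open, even for Gaussian noise.

### 1.2 Challenges in analyzing repeated splits

The first split is well understood. It tends to fall near an end of the sample, and the logarithm of the number of removed points is spread over its whole range. If later splits behaved like independent copies of the first, a constant fraction of the sample would be removed after about $\log n$ splits, and the depth would be about $\log^2 n$.

This reasoning fails because all splits use the same data. Think of one candidate split at each distance $1,2,4,\dots$ from an end of the cell. Removing $2^j$ points renews the candidates at smaller distances but hardly changes those at larger distances. A distant candidate is chosen only when all nearer candidates are worse at the same time. Reaching such a state requires clearing the nearer scales repeatedly. An analysis must therefore control the law of the remaining data after a long and adaptive sequence of maximizations.

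**Table 1:** Expected average depth of an observation. Here $z$ is the stopping threshold and $z_\star$ is a universal constant.

| Setting | Average depth |
|---|---|
| Balanced splits | $\Theta(\log n)$ |
| Uniformly random split positions | $\Theta(\log n)$ |
| CART, worst-case data | $\Theta(n)$ |
| CART, Gaussian noise, fully grown (**Theorem 6**) | at least $\exp(c\sqrt{\log n})$ |
| CART, Gaussian noise, constant $z\ge z_\star$ (**Theorems 6 and 7**) | $\exp(\Theta(\sqrt{\log n}))$ |

### 1.3 Contributions

First, we describe the law of the data in a cell given the splits above it (Section 3). It is a Gaussian bridge confined between two walls that always enclose zero. This yields probability estimates that do not deteriorate with depth.

Second, we answer the question of Section 1.1 in the negative (Section 4). The depth is at least $\exp(c\sqrt{\log n})$, which exceeds every power of $\log n$. For large constant stopping thresholds, we show that $\sqrt{\log n}$ is the correct order of the exponent. For the fully grown tree, we prove only the lower bound.

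Finally, we derive lower bounds on the estimation error of depth-limited and pruned trees (Section 5).

## 2 Related Work

### 2.1 Depth and end cuts

*Running time:* Louppe (2014, Chapter 5) obtained logarithmic average depth under the modeling assumption that all split positions are equally likely. Hocking (2024) studied the best and worst cases of binary segmentation and compared them with its empirical behavior. These analyses do not derive the split positions from a distribution on the responses.

*End-cut preference:* Breiman et al. (1984, Section 11.8) showed that a split on an uninformative covariate tends to lie near an end, and Ishwaran (2015) studied this effect for a range of splitting rules. It is related to the limit theorem of Darling and Erdős (1956). The closest work to ours is Cattaneo et al. (2022), who quantified the effect and deduced slow pointwise convergence for stumps and deeper trees. Their conclusions come from the small cells that are cut off, whereas we ask how long the large cell survives. Zhang and Luo (2025) and Zhang and Ma (2026) proposed alternative splitting criteria.

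### 2.2 Statistical guarantees for CART

Consistency and rates are known for additive models (Klusowski and Tian, 2024) and under a sufficient impurity decrease condition (Chi et al., 2022; Mazumder and Wang, 2023). Xu et al. (2026) showed that stopping by impurity decrease gives spatial adaptation under structural assumptions. Tan et al. (2024) proved lower bounds for greedy trees in high dimension. Our lower bounds need only one covariate and a signal with four pieces.

### 2.3 Probabilistic techniques

We compare conditioned bridges by the inequality of Holley (1974) and Preston (1974). Such monotonicity arguments are standard for random line ensembles (Corwin and Hammond, 2014). The density bound in Lemma 13 follows the anti-concentration arguments of Nazarov (2003) and Chernozhukov et al. (2015). The recursion in Lemma 5 adapts the idea behind Kahane's (1985) construction of slow points of Brownian motion. Decomposing an extremal process into excursions above a level is familiar from the model of Bak and Sneppen (1993). Recurrences with solutions of the form $\exp(\Theta(\sqrt m))$ also arise for randomized simplex algorithms (Kalai, 1992; Matoušek et al., 1996).

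## 3 Analysis of a Single Branch

Throughout, $m=\log_2 n$. Unless a dependence is stated, $c$ and $C$ are positive universal constants that may change from line to line.

### 3.1 The greedy splitting algorithm

Let $y_1,\dots,y_n$ be the responses, listed in increasing order of a covariate with distinct values. Let $S_t=y_1+\dots+y_t$ and $S_0=0$. Except in Section 5, the responses are independent $N(0,1)$ variables. Adding a constant to them does not change the tree.

**Definition 1** (Cells and scores) A *cell* $[a,b]$ has integer endpoints and holds the observations $a+1,\dots,b$. For $t\in[a,b]$, let
$$h_{a,b}(t)=S_a+\frac{t-a}{b-a}(S_b-S_a),\qquad \sigma_{a,b}(t)=\sqrt{\frac{(t-a)(b-t)}{b-a}}.$$
For integers $t\in[a,b]$, let $B_{a,b}(t)=S_t-h_{a,b}(t)$. For $a<t<b$, let $Q_{a,b}(t)=B_{a,b}(t)/\sigma_{a,b}(t)$. The *score* of the cell is $Z_{a,b}=\max_{a<t<b}|Q_{a,b}(t)|$, with $Z_{a,b}=0$ if $b-a=1$.

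Splitting $[a,b]$ at $t$ decreases the residual sum of squares by $Q_{a,b}(t)^2$. Ties have probability zero.

> **Algorithm 1** CART with threshold $z\ge0$
>
> 1. Start from the cell $[0,n]$.
> 2. If the current cell $[a,b]$ has $Z_{a,b}\le z$, make it a leaf.
> 3. Otherwise, let $s$ maximize $|Q_{a,b}|$, and recurse on $[a,s]$ and $[s,b]$.

We write $\mathcal T_z$ for the resulting tree. The fully grown tree is $\mathcal T_0$, and $\mathcal T_z$ is a subtree of $\mathcal T_{z'}$ whenever $z'\le z$.

**Definition 2** (Depth and cost) Let $D_z(i)$ be the depth of the leaf of $\mathcal T_z$ that holds observation $i$. The *cost* is the total size of all cells:
$$\mathrm{Cost}_z=\sum_{[a,b]\in\mathcal T_z}(b-a)=\sum_{i=1}^n\bigl(1+D_z(i)\bigr).$$

### 3.2 The conditional law of a cell

Fix an observation $i^\star$. Let $I_k=[a_k,b_k]$ be the cell of $\mathcal T_0$ at depth $k$ that holds it, with the sequence kept constant after a leaf is reached. We call $k$ the *time*. We write $N_k=b_k-a_k$, and $h_k,\sigma_k,B_k,Q_k,Z_k$ for the quantities of $I_k$. There is a *left cut* at time $k$ if $a_{k+1}>a_k$, and its *length* is $a_{k+1}-a_k$. Right cuts are symmetric.

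Let $\mathcal F_k$ be generated by $S_n$, the first $k$ split points of this branch, and the values of $S$ at those points. It determines $I_k$, $h_k$ and $Z_0,\dots,Z_{k-1}$, but not $Z_k$. For $\zeta\in(0,\infty]$, write
$$\mathbb P_{k,\zeta}=\mathbb P(\,\cdot\mid\mathcal F_k,\ Z_k\le\zeta).$$
Our bounds for $\mathbb P_{k,\zeta}$ hold for every $k$ and almost every history. They therefore also hold at any random time $\tau$ for which $\{\tau=k\}$ is the intersection of $\{Z_k\le\zeta\}$ with an event in $\mathcal F_k$. For $\zeta=\infty$, these are the stopping times.

A *Gaussian bridge* on $[a,b]$ is a standard Brownian bridge on $[a,b]$, observed at the integers.

**Proposition 3** (Conditional law) For $i<k$, define the *walls*
$$U^i=h_i-h_k+Z_i\sigma_i,\qquad L^i=h_i-h_k-Z_i\sigma_i.$$
On $I_k$, each $U^i$ is concave and nonnegative, and each $L^i$ is convex and nonpositive. Under $\mathbb P_{k,\zeta}$, the process $B_k$ is a Gaussian bridge conditioned on $L\le B_k\le U$ at the interior integers of $I_k$, where
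$$U=\min\{\zeta\sigma_k,U^0,\dots,U^{k-1}\},\qquad L=\max\{-\zeta\sigma_k,L^0,\dots,L^{k-1}\}.$$

**Proof** The function $\sigma_i$ is concave. At $t\in\{a_k,b_k\}$, we have $|h_k(t)-h_i(t)|=|B_i(t)|\le Z_i\sigma_i(t)$. This proves the first claim.

Fix a possible sequence of split points $s_0,\dots,s_{k-1}$, and condition on $S_n,S_{s_0},\dots,S_{s_{k-1}}$. Between consecutive conditioned points, the deviations of $S$ from linear interpolation are independent Gaussian bridges. Each $h_i$ and each $|Q_i(s_i)|$ is now fixed. The algorithm chooses this sequence exactly when
$$|S_t-h_i(t)|\le|Q_i(s_i)|\,\sigma_i(t)\qquad\text{for all }i<k\text{ and all integers }t\in I_i.$$
Each constraint involves a single value $S_t$. The bridges therefore remain independent, and the one on $I_k$ is constrained by $L^i\le B_k\le U^i$. The event $Z_k\le\zeta$ adds the constraint $|B_k|\le\zeta\sigma_k$. ∎

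### 3.3 Movement of an endpoint

We next describe how far the left endpoint moves before the score falls to a given level.

**Definition 4** (Phases, segments and landings) Fix $N>0$ and a level $z$. The *phase* is the set of times $k$ with $N/2<N_k\le N$.

1. A time $k'\ge k$ is *reachable* from $k$ if both are in the phase and $Z_i>z$ for all $k\le i<k'$.
2. For an integer $j\ge0$, the *segment* $\mathrm{Seg}(k,j)$ consists of the times $k'$ reachable from $k$ with $a_{k'}-a_k<2^j$. Its *scale* is $j$. Its *cuts* are the left cuts at times $k'\in\mathrm{Seg}(k,j)$ with $Z_{k'}>z$.
3. Let $k^+$ be the first time with $a_{k^+}-a_k\ge2^j$. The *landing event* $\mathcal L(k,j)$ occurs if $k^+$ exists, is reachable from $k$, and satisfies $a_{k^+}-a_k<2^{j+1}$. We then call $k^+$ the *landing time*.

For $j\ge1$, these definitions give
$$\mathrm{Seg}(k,j)\subseteq\mathrm{Seg}(k,j-1)\cup\mathrm{Seg}(k^+,j-1),\tag{1}$$
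where the second set is needed only on $\mathcal L(k,j-1)$, and $k^+$ is the landing time of that event.

**Lemma 5** (Landing probabilities) There are a universal constant $z_\star\ge2$ and a function $q(z)=Ce^{-cz^2}$ with $q(z_\star)\le1$ for which the following holds. For every level $z\ge z_\star$, every $k$ in the phase, and every $\eta\in(0,1]$,
$$\mathbb P_{k,\infty}(\mathcal L(k,j))\le q(z)\qquad\text{if }2^j\le N/16,\tag{2}$$
$$\mathbb P_{k,z+\eta}(\mathcal L(k,j))\le\eta\,q(z)\qquad\text{if }2^j\le\eta^2N/16.\tag{3}$$

**Proof Sketch** Since $L\le0\le U$, the bridge is dominated by a Brownian excursion. A cut of a given scale therefore rarely has score above $z$. By (1), short cuts also rarely add up to a long distance. If the initial score is at most $z+\eta$, a new cut requires either a bridge that nearly touches its wall or an earlier movement of comparable size. The complete proof is in Appendix B. ∎

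## 4 Analysis of the Depth

### 4.1 Lower bound

**Theorem 6** (Lower bound on the depth) For every $z\ge0$ and $\varepsilon\in(0,1/2)$, there is $c=c(z,\varepsilon)>0$ such that the following holds for all sufficiently large $n$. With probability at least $1-\varepsilon$, the tree $\mathcal T_z$ has a node at depth at least
$$\exp\bigl(c\sqrt{\log n}\bigr)$$
whose cell contains $[\varepsilon n,(1-\varepsilon)n]$.

**Proof Sketch** Take $z$ large, and divide $[z,z+1]$ into $R$ intervals of length $1/R$.

- By Lemma 5, the score of the central branch falls to $z$ before either endpoint moves by $\varepsilon n$.
- After a cut of length $2^j$, consider the first time the score falls below one of the levels. Typically, one of the next $O(R)$ scales below $j$ has a candidate above the next lower level.
- That candidate persists until another cut of length $2^{j-O(R)}$ occurs, and the smaller scales must then be cleared again.

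Each level thus doubles the number of splits and uses $O(R)$ scales. There are $m$ scales, so $R$ can be of order $\sqrt m$. The complete proof is in Appendix C. ∎

### 4.2 Upper bound

**Theorem 7** (Upper bound on the depth) For every $z\ge z_\star$, $n\ge2$ and $i\in\{1,\dots,n\}$,
$$\mathbb E[D_z(i)]\le\exp\bigl(C\sqrt{\log n}\bigr).$$

**Proof Sketch** We choose $O(\sqrt m)$ levels so that the right side of (3) equals $1/\sqrt m$ between consecutive levels. In the recursion given by (1), each level then costs a factor $2$ and each scale costs a factor $1+2/\sqrt m$. The complete proof is in Appendix D. ∎

Summing over the observations gives the running time.

**Corollary 8** (Expected running time) For every fixed $z\ge0$, we have $\mathbb E[\mathrm{Cost}_z]\ge n\exp(\Omega(\sqrt{\log n}))$. For every fixed $z\ge z_\star$,
$$\mathbb E[\mathrm{Cost}_z]=n\exp\bigl(\Theta(\sqrt{\log n})\bigr).$$

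**Remark 9** (Role of the threshold) Changepoint methods often stop at a threshold of order $\sqrt{\log n}$, and then typically make no split on pure noise. Our results concern constant thresholds and the fully grown tree, from which pruning procedures select their output.

## 5 Analysis of Depth-Limited and Pruned Trees

We now let $y_i=\theta_i+\xi_i$, where the $\xi_i$ are independent $N(0,1)$ variables. Take $u>0$ and an integer $1\le v\le n/8$ with $uv\le\sqrt n$. Let $\theta$ equal $u$ on the $v$ observations ending at $\lfloor n/2\rfloor$, equal $-u$ on the next $v$ observations, and vanish elsewhere. A tree with four leaves represents this signal exactly.

A *pruning* is obtained from $\mathcal T_0$ by turning some nodes into leaves. Its fit $\hat\theta$ is the average of the responses in each leaf. Stopping by depth, by number of splits, or by threshold always produces a pruning.

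**Theorem 10** (Estimation error) For every $\varepsilon\in(0,1)$, there is $c=c(\varepsilon)>0$ such that the following holds with $K_n=\exp(c\sqrt{\log n})$, for all sufficiently large $n$ and every signal above. With probability at least $1-\varepsilon$:

1. Every pruning of depth at most $K_n$ satisfies $\|\hat\theta-\theta\|^2\ge\|\theta\|^2$.
2. If $\|\theta\|^2\le K_n$ and $\lambda\ge20\log n$, then every pruning that minimizes $\|y-\hat\theta\|^2+\lambda\cdot\#\{\text{leaves}\}$ satisfies $\|\hat\theta-\theta\|^2\ge\|\theta\|^2$.

The proof is in Appendix E.

**Remark 11** (Comparison with the best partition) Penalized least squares over all partitions, with a penalty of order $\log n$, has squared error $O(\log n)$ on these signals (Birgé and Massart, 2001). With $u=1$ and $v=\lfloor\sqrt n\rfloor$, every greedy tree of polylogarithmic depth has squared error at least $2\lfloor\sqrt n\rfloor$. With $u=1$ and $v=\lfloor K_n/2\rfloor$, cost-complexity pruning has squared error at least $K_n-2$, even without a depth limit.

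## 6 Conclusions

We have shown that the preference of CART for end cuts lasts for at least $\exp(c\sqrt{\log n})$ consecutive splits. Its average depth on Gaussian noise is therefore not polylogarithmic. For large constant thresholds, we determined the order of the exponent.

We have not proved a matching upper bound for thresholds below $z_\star$, including the fully grown tree, because the recursion in Lemma 5 needs a large level. The results are asymptotic, and the constants are not optimized. Non-Gaussian noise and several covariates also remain open.

## Appendix A. Lemmas

We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum.

**Lemma 12** (Holley, 1974; Preston, 1974) Let $f_1,f_2$ be probability densities on $\mathbb R^d$ such that $f_2(r\vee v)f_1(r\wedge v)\ge f_2(r)f_1(v)$ for all $r,v$. Then every increasing event is at least as likely under $f_2$ as under $f_1$.

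**Lemma 13** (Conditional tails) For all $k$ and $\zeta$, and every integer $\ell\ge1$, the following hold.

(a) If $\ell\le N_k$ and $u\ge0$, then
$$\mathbb P_{k,\zeta}\Bigl(\max_{0\le x\le\ell}|B_k(a_k+x)|\ge u\sqrt\ell\Bigr)\le Ce^{-cu^2}.$$

(b) Let $\ell\le N_k/6$ and $H_k(\ell)=\max_{\ell\le x\le3\ell}|Q_k(a_k+x)|$. Suppose that $u\ge C$, $\eta>0$, and $H_k(\ell)\le u+\eta$ almost surely under $\mathbb P_{k,\zeta}$. Then
$$\mathbb P_{k,\zeta}(H_k(\ell)\ge u)\le C\eta e^{-cu^2}.$$

**Proof of Lemma 13** Shift the cell to $[0,n']$, where $n'=N_k\ge2$. By symmetry, it suffices to bound upward deviations. The Gaussian bridge has density
$$\gamma(v)\propto\exp\Bigl(-\tfrac12\sum_{x=1}^{n'}(v_x-v_{x-1})^2\Bigr),\qquad v_0=v_{n'}=0.$$
The mixed second derivatives of $\log\gamma$ are nonnegative, so $\gamma(r\vee v)\gamma(r\wedge v)\ge\gamma(r)\gamma(v)$.

Let $\mathbf W$ be a three-dimensional Gaussian bridge on $[0,n']$, and let $\varphi$ be the standard normal density. The three-dimensional Bessel process has unit-time transition density $(r'/r)(\varphi(r'-r)-\varphi(r'+r))$. Hence $(|\mathbf W_x|)_{0<x<n'}$ has density proportional to $\gamma\psi$, where
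$$\psi(r)=\mathbf 1[r\ge0]\;r_1r_{n'-1}\prod_{x=1}^{n'-2}\bigl(1-e^{-2r_xr_{x+1}}\bigr).$$
The function $\psi$ is increasing.

Take any $\bar U\ge U$, with infinite values allowed. Set $f_1\propto\gamma\,\mathbf 1[L\le\cdot\le U]$ and $f_2\propto\gamma\psi\,\mathbf 1[\,\cdot\le\bar U]$. If $f_2(r)f_1(v)>0$, then $r\ge0\ge L$, and therefore
$$L\le r\wedge v\le U,\qquad r\vee v\le\bar U,\qquad\psi(r\vee v)\ge\psi(r).$$
By Proposition 3 and Lemma 12, $B_k$ is stochastically dominated by $|\mathbf W|$ conditioned on $|\mathbf W|\le\bar U$.

For (a), take $\bar U=\infty$. Each coordinate of $\mathbf W$ has the form $W_x-(x/n')W_{n'}$ for a Brownian motion $W$. On $[0,\ell]$, its absolute value is at most $\max_{x\le\ell}|W_x|+\sqrt\ell\,|W_{n'}|/\sqrt{n'}$. The reflection principle gives the bound.

For (b), the conditional density of $B_k$ is positive on the whole box between the walls. The hypothesis thus implies $U\le(u+\eta)\sigma_k$ on $[\ell,3\ell]$. Take $\bar U=(u+\eta)\sigma_k$ there and $\bar U=\infty$ elsewhere. Let $\mathbf V_x=\mathbf W_x/\sigma_k(x)$ and $M=\max_{\ell\le x\le3\ell}|\mathbf V_x|$. The probability of an upward deviation is at most
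$$\frac{\mathbb P(u\le M\le u+\eta)}{\mathbb P(M\le u+\eta)}.\tag{4}$$
Since $\sigma_k^2\ge\ell/2$ on $[\ell,3\ell]$, the previous paragraph gives $\mathbb P(M\ge r)\le Ce^{-cr^2}$. In particular, the denominator is at least $1/2$.

It remains to bound the density of $M$. Fix $x$, and let $\rho_{xx'}\in(0,1)$ be the correlation between corresponding coordinates of $\mathbf V_x$ and $\mathbf V_{x'}$. Condition on the direction of $\mathbf V_x$ and on $\mathbf V_{x'}-\rho_{xx'}\mathbf V_x$ for all $x'\ne x$. Then $r=|\mathbf V_x|$ has the $\chi_3$ law, and each $r-|\mathbf V_{x'}|$ is increasing in $r$. The event that $x$ attains the maximum is therefore a half-line $r\ge r_0$.

The $\chi_3$ density at $r$ is at most $r$ times its upper tail, because $\int_r^\infty s^2e^{-s^2/2}\,ds\ge re^{-r^2/2}$. This property is preserved under conditioning on an upper half-line and under mixing. The density of $M$ at $r$ is thus at most $r\,\mathbb P(M\ge r)\le Cre^{-cr^2}$. Substitution in (4) proves (b). ∎

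**Lemma 14** (Stability of a candidate split) Let $k\le k'$ be in the phase. Let $t=a_{k'}+x$ with $1\le x\le N/4$, and put
$$d=a_{k'}-a_k,\qquad\Delta=\sqrt{d/x}+\sqrt{x/N}.$$
Then $\sigma_k(t)\ge\sigma_{k'}(t)\ge\sqrt{x/2}$, and
$$|h_{k'}(t)-h_k(t)|\le2\Delta Z_k\sigma_{k'}(t),\qquad|Q_{k'}(t)-Q_k(t)|\le4\Delta Z_k.$$

**Proof of Lemma 14** The first claim follows from $\sigma_{a,b}(t)^{-2}=(t-a)^{-1}+(b-t)^{-1}$ and $x\le N_{k'}/2$. Linear interpolation gives
$$h_{k'}(t)-h_k(t)=\Bigl(1-\frac{x}{N_{k'}}\Bigr)B_k(a_{k'})+\frac{x}{N_{k'}}B_k(b_{k'}).\tag{5}$$
Here $|B_k(a_{k'})|\le Z_k\sqrt d$ and $|B_k(b_{k'})|\le Z_k\sqrt N/2$. The absolute value of (5) is thus at most $\Delta Z_k\sqrt x\le2\Delta Z_k\sigma_{k'}(t)$. Moreover,
$$\frac{\sigma_k(t)^2}{\sigma_{k'}(t)^2}\le\frac{x+d}{x(1-2x/N)}\le1+\frac{2d}{x}+\frac{4x}{N}\le(1+2\Delta)^2.$$
The last claim follows from $Q_{k'}-Q_k=(h_k-h_{k'})/\sigma_{k'}+Q_k(\sigma_k/\sigma_{k'}-1)$. ∎

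## Appendix B. Proof of Lemma 5

Write $\ell=2^j$. Let $\mathcal C(k,j)$ be the event that $\mathrm{Seg}(k,j)$ has a cut with length in $[\ell,2\ell)$. There is at most one such cut, since it ends the segment.

**Step 1: a single cut.** Suppose that this cut occurs at time $k'$ and position $t=a_{k'}+x$. Then $t<a_k+3\ell$, and (5) gives
$$z\sqrt{x/2}<|B_{k'}(t)|\le|B_k(t)|+|B_k(a_{k'})|+\frac{2x}{N}|B_k(b_{k'})|.$$
Hence $|B_k|$ reaches $z\sqrt\ell/6$ on $[a_k,a_k+3\ell]$, or reaches $z\sqrt N/6$ on $I_k$. Otherwise, the right side would be less than $\frac23z\sqrt x$. By Lemma 13(a), for every $\zeta$,
$$\mathbb P_{k,\zeta}(\mathcal C(k,j))\le p_1:=Ce^{-cz^2}.\tag{6}$$

**Step 2: proof of (2).** Let $\Lambda(k,j)$ be $2^{-j}$ times the total length of those cuts of $\mathrm{Seg}(k,j)$ that are shorter than $2^{j+1}$. On $\mathcal L(k,j)$, we have $\Lambda(k,j)\ge1$. By (1),
$$\Lambda(k,j)\le2\cdot\mathbf 1[\mathcal C(k,j)]+\tfrac12\Lambda(k,j-1)+\tfrac12\mathbf 1[\mathcal L(k,j-1)]\,\Lambda(k^+,j-1).\tag{7}$$
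For $j=0$, only the first term is present. Choose $z_\star$ so that $8p_1\le1/2$. Induction on $j$, simultaneously for all $k$, gives
$$\mathbb P_{k,\infty}(\mathcal L(k,j))\le\mathbb E_{k,\infty}[\Lambda(k,j)]\le2p_1+4p_1+\tfrac12(8p_1)^2\le8p_1.$$

**Step 3: a single cut from a low score.** Assume now that $\ell\le\eta^2N/16$ and $Z_k\le z+\eta$. Put $\lambda_i=\mathbb E_{k,z+\eta}[\Lambda(k,i)]$. Suppose that $\mathcal C(k,j)$ occurs at time $k'$ and position $t$, and let $d=a_{k'}-a_k<\ell$. We distinguish two kinds of cases.

- If $d\le\eta^2\ell$, set $k_1=k$ and $\rho=\eta$.
- Otherwise, $d\in[2^i,2^{i+1})$ for some $i<j$, and $\mathcal L(k,i)$ occurs. Let $k_1$ be its landing time and set $\rho=2^{(i+1-j)/2}$.

In each case, $\eta\le\rho\le1$, $k\le k_1\le k'$ and $d\le\rho^2\ell$. Apply Lemma 14 from $k$ to $k_1$ and from $k$ to $k'$, with $Z_k\le2z$ and $\Delta\le2\rho$. Since $t-a_{k_1}\in[\ell,3\ell]$ and $|Q_{k'}(t)|>z$, we obtain
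$$z-32z\rho\le H_{k_1}(\ell)\le z+17z\rho.$$
The upper inequality holds whether or not the cut occurs, since it uses only $Z_k\le z+\eta$ and $a_{k_1}-a_k\le\rho^2\ell$.

We bound each case conditionally at time $k_1$. If $\rho\le1/64$, Lemma 13(b) applies with $u=z-32z\rho\ge z/2$ and width $49z\rho$. If $\rho>1/64$, we use (6) at $k_1$ and $p_1\le64\rho p_1$. Either way, the conditional probability is at most $\rho p_2$, where $p_2=Ce^{-cz^2}$. Summing over the cases and using $\mathbb P_{k,z+\eta}(\mathcal L(k,i))\le\lambda_i$ gives
$$\mathbb P_{k,z+\eta}(\mathcal C(k,j))\le p_2\Bigl(\eta+\sum_{i<j}2^{(i+1-j)/2}\lambda_i\Bigr)\le p_2\Bigl(\eta+4\max_{i<j}\lambda_i\Bigr).$$

**Step 4: proof of (3).** Take expectations in (7). Since $k^+>k$, Step 2 applies at $k^+$. Enlarging $z_\star$ so that $8p_2\le1/8$, we get
$$\lambda_j\le2\,\mathbb P_{k,z+\eta}(\mathcal C(k,j))+\tfrac34\lambda_{j-1}\le2p_2\eta+\tfrac78\max_{i<j}\lambda_i,$$
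where the terms involving $\lambda_i$ with $i<j$ are absent for $j=0$. By induction, $\lambda_j\le16p_2\eta$. Choose $q(z)=Ce^{-cz^2}\ge\max(8p_1,16p_2)$, and enlarge $z_\star$ so that $q(z_\star)\le1$. ∎

## Appendix C. Proof of Theorem 6

Since the trees are nested, we may increase $z$. We take it to be a sufficiently large constant depending on $\varepsilon$, and write $q=q(z)$. We follow the branch of $i^\star=\lceil n/2\rceil$ and use the phase $N=n$.

Let $A\ge128$ be a multiple of $8$ such that
$$\alpha:=\exp\bigl(-A\varphi(10z)/32\bigr)\le\varepsilon/27.$$
Set
$$R=\Bigl\lfloor\sqrt{\frac{m}{4(A+2)}}\Bigr\rfloor,\qquad\delta=\frac1R,\qquad K=2^R,\qquad w=AR,\qquad\Gamma=2^{w+2R}.$$
Then $\Gamma^{2R}\le\sqrt n$. Also set
$$z_r=z+r\delta\quad(0\le r\le R),\qquad g=\lceil12+2\log_2z\rceil,\qquad\bar s=\lceil\log_2R\rceil.$$
We take $n$ large enough that $w/4\ge2\bar s+g$, and enlarge it further where indicated.

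### C.1 Earlier endpoints occupy few scales

A wall created at time $i$ can obstruct candidates at distances comparable to $a_k-a_i$. We first show that few scales are affected.

Fix $r\in\{1,\dots,R\}$ and $j_0\ge1$ with $2^{j_0+w}\le\sqrt n$. Let $J=\{j_0,\dots,j_0+w-1\}$. A scale $j\in J$ is *occupied* at time $k$ if $a_k-a_i\in[2^j,2^{j+1})$ for some $i<k$. For an occupied scale, let $s(j)$ be the largest $s\in\{1,\dots,\bar s\}$ such that one of these $i$ has $Z_i\le z_r+2^{-s}$. If there is no such $s$, let $s(j)=0$.

A time $k$ in the phase is *crowded* if, for some such $r$ and $j_0$, both of the following hold:
$$Z_i>z_r\quad\text{for all }i<k\text{ with }a_k-a_i<2^{j_0+w},\tag{8}$$
$$\sum_{j\in J\text{ occupied}}\bigl(s(j)+g\bigr)>w/8.\tag{9}$$

**Lemma 15** (No crowded times) The probability that some time $k\le K$ is crowded tends to zero as $n\to\infty$.

**Proof of Lemma 15** Fix $r$ and $j_0$, and use the level $z_r$ in Definition 4. For large $n$, Lemma 5 applies to all scales and all $\eta\ge2^{-\bar s}$ used below.

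Iterating (1) covers a segment of scale $j$ by segments of scale $j'\le j$ that start at stopping times. By (2), the conditional expected number of these segments is at most $(1+q)^{j-j'}$.

If (9) holds, the occupied scales of one parity form a *pattern*
$$j_1>\dots>j_\nu,\qquad j_f-j_{f+1}\ge2,\qquad s_f=s(j_f),\qquad\sum_{f=1}^\nu(s_f+g)>w/16.$$
Fix such a pattern. Put $\zeta_f=z_r+2^{-s_f}$ if $s_f\ge1$, and $\zeta_f=\infty$ otherwise. We define generations of trials without reference to $k$.

- A trial of generation $1$ starts at every time $k_1<K$ in the phase with $Z_{k_1}\le\zeta_1$.
- For a trial of generation $f$ starting at $k_f$, let $v_f$ be the first time with $a_{v_f}-a_{k_f}\ge2^{j_f-1}$. The trial *succeeds* if $v_f$ is reachable from $k_f$ and $a_{v_f}-a_{k_f}<2^{j_f+2}$.
- After a success with $f<\nu$, cover $\mathrm{Seg}(v_f,j_f+2)$ by segments of scale $j_{f+1}$. In each of them, start a trial at the first time with score at most $\zeta_{f+1}$, if there is one.

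A success is determined by $\mathcal F_{v_f}$ and implies one of three landing events. By Lemma 5, its conditional probability is at most $3q2^{-s_f}$. The expected number of successes in generation $\nu$ is therefore at most
$$K(1+q)^{w+2\nu}\prod_{f=1}^\nu3q2^{-s_f}\le K(1+q)^w\prod_{f=1}^\nu12q2^{-s_f}.\tag{10}$$

Suppose that the pattern occurs at a time $k\le K$ in the phase that satisfies (8). Let $i_1,\dots,i_\nu$ be the times that realize it. By (8), reachability holds throughout $[i_1,k]$. We claim that each generation has a trial with
$$i_1\le k_f\le i_f,\qquad a_k-a_{k_f}<2^{j_f+2}.$$
For $f=1$, take $k_1=i_1$. Any such trial succeeds, because $a_k-a_{k_f}\ge2^{j_f}$ forces $v_f\le k$. If $f<\nu$, then $a_k-a_{i_{f+1}}<2^{j_f-1}$, so $i_{f+1}\in\mathrm{Seg}(v_f,j_f+2)$. A covering segment that contains $i_{f+1}$ starts a trial at some $k_{f+1}\le i_{f+1}$, and $a_k-a_{k_{f+1}}<3\cdot2^{j_{f+1}}$. This proves the claim. Hence (10) bounds the probability of the pattern.

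Multiply (10) by $2^{-w/32}\prod_f2^{(s_f+g)/2}$, which is at least one, and sum over all patterns. The total is at most
$$K2^{-w/32}(1+q)^w\Bigl(1+12q\,2^{g/2}\sum_{s\ge0}2^{-s/2}\Bigr)^w\le K2^{-w/64}.$$
The last inequality holds for large $z$, since $q\,2^{g/2}=O(zq(z))\to0$. A union bound over $r$ and $j_0$ gives $Rm2^{R-w/64}\le Rm2^{-R}\to0$. ∎

### C.2 Lowering the score requires another long cut

Call a time $k$ *good* if $k\le K$, $k$ is in the phase, $Z_i>z$ for all $i<k$, and no time up to $k$ is crowded. This event is in $\mathcal F_k$, and all times before a good time are good.

An *$\ell$-cut* is a time at which there is a left cut of length at least $\ell$. By convention, $-1$ is an $\ell$-cut for every $\ell$. Define
$$\tau_r(p)=\min\{k>p:Z_k\le z_r\}.$$

**Lemma 16** (Another long cut) Let $0\le r<R$, let $\ell\in[\Gamma,\sqrt n]$ be a power of two, and let $p$ be an $\ell$-cut. Given $\mathcal F_{p+1}$, the probability that $\tau_r(p)$ is good but $[\tau_{r+1}(p),\tau_r(p))$ contains no $(\ell/\Gamma)$-cut is at most $\alpha$.

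**Proof of Lemma 16** Put $\zeta=z_{r+1}\le2z$ and $k=\tau_{r+1}(p)$. If $\tau_r(p)$ is good, then so is $k$. We may therefore work under $\mathbb P_{k,\zeta}$ with a history for which $k$ is good.

Define $j_0$ by $2^{j_0+w}=\ell$. Every $i\le p$ has $a_k-a_i\ge\ell$, and every $p<i<k$ has $Z_i>\zeta$. Thus (8) holds at level $\zeta$. Since $k$ is not crowded, (9) fails at this level.

**Step 1: free blocks.** Say that an occupied scale $j$ *blocks* $j'$ if $j-g<j'<j+2s(j)+g$. At most $w/4$ scales are blocked. The middle half of $J$ therefore contains at least $w/8$ unblocked scales of the same parity. For each such $j'$, write $\ell'=2^{j'}$ and call $[a_k+\ell',a_k+3\ell']$ a *free block*. These blocks are disjoint, are determined by $\mathcal F_k$, and lie within distance $\sqrt n$ of $a_k$.

For a given free block, each $i<k$ is of one of two types, where $d_i=a_k-a_i$.

- *Far:* $d_i\ge2^g\ell'$.
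- *Near:* for some $s\in\{0,\dots,\bar s\}$, both $d_i\le2^{1-2s-g}\ell'$ and $Z_i\ge\zeta-\delta/4+2^{-s-2}$.

Indeed, if $d_i\ge\ell$, then $i$ is far. If $d_i<2^{j_0}$, then $i$ is near with $s=\bar s$, because $Z_i>\zeta$ and $2^{-\bar s}\le\delta$. Otherwise, $i$ occupies a scale $j\in J$ that does not block $j'$. Then $i$ is far, or it is near with $s=s(j)$. For the score condition when $s(j)<\bar s$, note that $Z_i>\zeta+2^{-s(j)-1}$.

**Step 2: one wall is high on each free block.** We claim that, on each free block, at least one of the following inequalities holds throughout:
$$U\ge(\zeta-\delta/2)\sigma_k,\qquad-L\ge(\zeta-\delta/2)\sigma_k.\tag{11}$$

For a near $i$, apply Lemma 14 from $i$ to $k$. On the block,
$$\frac{\min(U^i,-L^i)}{\sigma_k}\ge Z_i(1-2\Delta),\qquad\Delta\le\sqrt{d_i/\ell'}+n^{-1/4}.$$
The choice of $g$ gives $4z\sqrt{d_i/\ell'}\le2^{-s-2}$, and $4zn^{-1/4}\le\delta/4$ for large $n$. In particular, $1-2\Delta>0$. Replacing $Z_i$ by its lower bound $\zeta-\delta/4+2^{-s-2}\le2z$, we find that the ratio is at least $\zeta-\delta/2$.

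Now take far indices $i\le i'$. By Proposition 3, $|h_{i'}-h_i|\le Z_i\sigma_i$ on $I_{i'}$. Consequently,
$$\min\bigl(U^i-L^{i'},\ U^{i'}-L^i\bigr)\ge Z_{i'}\sigma_{i'}.$$
Since $k$ is good, $Z_{i'}>z$ and $\sigma_{i'}(a_k)^2\ge d_{i'}/2$. The right side at $a_k$ is thus at least $z\sqrt{2^{g-1}\ell'}\ge44z\sqrt{\ell'}$.

It follows that either all far $U^i(a_k)$ are at least $22z\sqrt{\ell'}$, or all far $-L^i(a_k)$ are. These functions are concave and nonnegative on $I_k$. On the block, they are therefore at least $11z\sqrt{\ell'}\ge\zeta\sigma_k$. Together with the bound for near indices, this proves (11).

**Step 3: the bridge approaches a high wall.** For each free block, define
$$X_{\ell'}=\sqrt{2/\ell'}\,\Bigl(B_k(a_k+2\ell')-\tfrac12B_k(a_k+\ell')-\tfrac12B_k(a_k+3\ell')\Bigr).$$
Let $\phi_{\ell'}$ be the tent function supported on the block, with height $\sqrt{\ell'/2}$ at its midpoint. Write
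$$B_k=B^\perp+\sum_{\ell'}X_{\ell'}\phi_{\ell'}.$$
For an unconditioned Gaussian bridge, the $X_{\ell'}$ are independent $N(0,1)$ variables, independent of $B^\perp$. The tents have disjoint supports. By Proposition 3, given $B^\perp$, the $X_{\ell'}$ remain independent under $\mathbb P_{k,\zeta}$. Each is a standard normal variable conditioned to lie in an interval $[X^-,X^+]$. Since $|B_k|\le\zeta\sigma_k$, this interval lies in $[-10z,10z]$.

Suppose that the first inequality in (11) holds on the block. The other case is symmetric. At $X_{\ell'}=X^+$, the bridge touches $U$ at some point $t$ of the block. If $X_{\ell'}\ge X^+-\delta/4$, then
$$B_k(t)\ge U(t)-\tfrac\delta4\sqrt{\ell'/2}\ge(\zeta-3\delta/4)\sigma_k(t).$$
This event has conditional probability at least $\delta\varphi(10z)/4$, and probability one if the interval is shorter than $\delta/4$. Except with probability at most
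$$\bigl(1-\delta\varphi(10z)/4\bigr)^{w/8}\le\alpha,$$
there is therefore a point $t$ with
$$|Q_k(t)|\ge\zeta-3\delta/4,\qquad2^{j_0}\le t-a_k\le\sqrt n.\tag{12}$$

**Step 4: the candidate persists.** Suppose that (12) holds and that $k'=\tau_r(p)$ is good. If $a_{k'}-a_k\le2^{j_0-R}$, then Lemma 14 gives, for large $n$,
$$|Q_{k'}(t)|\ge\zeta-3\delta/4-8z\bigl(2^{(1-R)/2}+n^{-1/4}\bigr)>\zeta-\delta=z_r.$$
This contradicts $Z_{k'}\le z_r$. Hence $a_{k'}-a_k>2^{j_0-R}$. Since $k'-k\le2^R$, some left cut in $[k,k')$ has length at least $2^{j_0-2R}=\ell/\Gamma$. ∎

### C.3 Counting the splits

Let $\ell_r=\Gamma^{2(R-r)}$. For an $\ell_r$-cut $p$, define
$$E_r(p)=\bigl\{\tau_r(p)\text{ is good and }\tau_r(p)-p<2^{R-r}\bigr\}.$$
We prove by downward induction on $r$ that
$$\mathbb P(E_r(p)\mid\mathcal F_{p+1})\le3\alpha.\tag{13}$$
For $r=R$, the event is empty. For $r<R$, define three times:

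- $p_1=p$;
- $p_2$ is the first $(\ell_r/\Gamma)$-cut at or after $\tau_{r+1}(p_1)$;
- $p_3$ is the first $(\ell_r/\Gamma^2)$-cut at or after $\tau_{r+1}(p_2)$.

When they exist, all three are $\ell_{r+1}$-cuts, and each $p_f+1$ is a stopping time. If $p_2<\tau_r(p)$, then $\tau_r(p_2)=\tau_r(p)$. We can thus apply Lemma 16 twice. Outside an event of conditional probability at most $2\alpha$, the event $E_r(p)$ implies $p_2,p_3<\tau_r(p)$.

In that case, the three intervals $[p_f,\tau_{r+1}(p_f))$ are disjoint and lie in $[p,\tau_r(p))$, and their right endpoints are good. At least two of them are shorter than $2^{R-r-1}$. Hence at least two of the events $E_{r+1}(p_f)$ occur.

For $f<f'$, the event $E_{r+1}(p_f)$ is determined by $\mathcal F_{p_{f'}+1}$. By the induction hypothesis, each pair occurs with conditional probability at most $(3\alpha)^2$. Therefore
$$\mathbb P(E_r(p)\mid\mathcal F_{p+1})\le2\alpha+27\alpha^2\le3\alpha,$$
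which proves (13).

### C.4 The cell stays large

Let $\tau=\tau_0(-1)=D_z(i^\star)$. Choose $j$ with $\varepsilon n/16<2^j\le\varepsilon n/8$. By Lemma 13(a), there is $A_0=A_0(\varepsilon)$ such that $\max|B_0|\le A_0\sqrt n$ with probability at least $1-\varepsilon/4$. On this event, (5) gives $\max|B_k|\le2A_0\sqrt n$ for every $k$.

Let $k'$ be the first time with $a_{k'}\ge2^j$ or $n-b_{k'}\ge2^j$, and suppose that $k'\le\tau$. The split at time $k'-1$ has score greater than $z$. The retained part has length at least $n/4$, since it holds $i^\star$ and keeps one endpoint of $I_{k'-1}$. If the removed part had length at least $2^j$, the score would be at most
$$\frac{2A_0\sqrt n}{\sqrt{2^{j-1}}}\le2A_0\sqrt{32/\varepsilon}.$$
We take $z$ larger than this constant. The removed part is then shorter than $2^j$, so $\mathcal L(0,j)$ or its mirror image occurs at level $z$. By (2), this has probability at most $2q$.

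We combine this with Lemma 15 and with (13) for $r=0$ and $p=-1$. With probability at least $1-\varepsilon/4-2q-3\alpha-o(1)$, which exceeds $1-\varepsilon$ for large $z$ and $n$, the following all hold:

- $I_\tau$ contains $[\varepsilon n,(1-\varepsilon)n]$, and $N_\tau>n/2$;
- no time up to $K$ is crowded;
- $E_0(-1)$ does not occur.

On this event, either $\tau>K$, or $\tau$ is good and hence $\tau+1\ge2^R$. In both cases $\tau\ge2^R-1$. Since $R\ge c(z,\varepsilon)\sqrt{\log n}$ for large $n$, the theorem follows. ∎

## Appendix D. Proof of Theorem 7

It suffices to treat $z=z_\star$. Follow the branch of $i^\star=i$, and fix a phase $N\le n$.

Let $\beta=m^{-1/2}$ and $z_0=z_\star$. As long as $q(z_r)>\beta$, set
$$\eta_r=\beta/q(z_r)\in[\beta,1),\qquad z_{r+1}=z_r+\eta_r.$$
Let $R$ be the first index with $q(z_R)\le\beta$. Since $q$ is decreasing,
$$R\beta=\sum_{r<R}\eta_rq(z_r)\le\int_{z_\star}^\infty q(u-1)\,du\le C.$$
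Thus $R\le C\sqrt m$.

Consider scales with $2^j\le\beta^2N/16$. Let $T_r(j)$ be the essential supremum, over times $k$ in the phase and their histories, of the expected number of cuts of $\mathrm{Seg}(k,j)$ at level $z_r$ under $\mathbb P_{k,\infty}$. For $r<R$, define $T'_r(j)$ in the same way under $\mathbb P_{k,z_{r+1}}$.

A segment of scale $0$ has at most one cut, so $T_r(0),T'_r(0)\le1$. By (1) and Lemma 5,
$$T_R(j)\le(1+\beta)T_R(j-1),\qquad T'_r(j)\le T'_r(j-1)+\beta T_r(j-1).\tag{14}$$
Next, divide a segment at level $z_r$ at its first time with score at most $z_{r+1}$. The earlier cuts belong to a segment at level $z_{r+1}$. The remaining cuts belong to a segment at level $z_r$ that starts at this time. Hence
$$T_r(j)\le T_{r+1}(j)+T'_r(j).\tag{15}$$
Induction in (14) and (15), downward on $r$ and upward on $j$, yields
$$T'_r(j)\le2^{R-r-1}(1+2\beta)^j,\qquad T_r(j)\le2^{R-r}(1+2\beta)^j.$$
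Since $j\le m$, we conclude that $T_0(j)\le2^Re^{2\sqrt m}\le e^{C\sqrt m}$.

If $N<16m$, the phase contains at most $16m$ splits. Otherwise, choose $j$ with $N/(32m)<2^j\le N/(16m)$. The times of the phase before $D_z(i)$ are covered by consecutive segments of scale $j$ that start at stopping times. Each new segment starts at least $2^j$ further to the right, so at most $32m+1$ are needed.

The expected number of left cuts in the phase before $D_z(i)$ is therefore at most $(32m+1)e^{C\sqrt m}$. Reversing the order of the data gives the same bound for right cuts. Summing over the at most $m+1$ phases $N=n,n/2,n/4,\dots$ proves the theorem. ∎

## Appendix E. Proof of Theorem 10

Choose $A_0$ so that the root bridge of $\xi$ is bounded by $A_0\sqrt n$ with probability at least $1-\varepsilon/3$. Apply Theorem 6 to $\xi$ with threshold $z=4(2A_0+1)$ and parameter $\min(\varepsilon/3,1/8)$. We work on the intersection of the two events. The tree of $\xi$ then has a node at depth at least $K_n$ whose cell contains $[n/8,7n/8]$, and all its proper ancestors have scores greater than $z$.

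The partial sums of $\theta$ vanish outside $[n/4,3n/4]$ and are bounded by $uv\le\sqrt n$. In each ancestor cell, the statistics $Q(t)$ for $y$ and for $\xi$ therefore agree outside $[n/4,3n/4]$. Inside this interval, $\sigma(t)\ge\sqrt n/4$, so both statistics have absolute value at most $4(2A_0+1)=z$. Thus $y$ and $\xi$ produce the same splits along this branch.

A pruning of depth at most $K_n$ has this node or one of its ancestors as a leaf. Its fit is then constant on the support of $\theta$. Since $\theta$ sums to zero on its support, $\|\hat\theta-\theta\|^2\ge\|\theta\|^2$. This proves the first claim.

For the second claim, a union bound shows that, with probability at least $1-2/n$, every interval $I$ of observations satisfies $(\sum_{i\in I}\xi_i)^2\le6|I|\log n$. Consider a minimizing pruning with $M$ leaves, and let $\Pi$ be the orthogonal projection onto vectors that are constant on its leaves. Comparison with the tree that has a single leaf gives
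$$\lambda(M-1)\le\|\Pi y\|^2\le2\|\theta\|^2+2\|\Pi\xi\|^2\le2K_n+12M\log n.$$
For $\lambda\ge20\log n$ and large $n$, this forces $M\le K_n$. The pruning then has depth less than $K_n$, and the first claim applies. ∎
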